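# Learning on-time routes from trip durations alone: distribution-free polynomial bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An acyclic network has $m$ edges with independent travel times of arbitrary unknown distributions. Each trip reveals only its total duration. We show that $m^{O(1/\varepsilon^2)}$ trips determine the on-time probability of every route, for every departure time and arrival window, to within $\varepsilon$. The order of the exponent is optimal, even for finding one good route. We also give an algorithm that runs in polynomial time for fixed accuracy and polynomial clock resolution, and we determine the exponent for asymmetric earliness and lateness penalties.

*Keywords:* On-time arrival; Route planning; Online learning; End-to-end feedback; Concentration functions

## 1. Introduction

A dispatcher who promises a pickup time cares about the probability of keeping the promise. Jiang, Samaranayake and Zhao [12] showed how to learn a route and a departure time under two simplifications. Their penalty is quadratic, so only means and variances matter, and they observe the time on every traversed edge. We determine what can be learned without either simplification.

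**Problem formulation:** Let $G=(V,E)$ be a directed graph with $m\ge2$ edges, possibly parallel. Let $\mathcal R$ be the set of routes between a given origin and destination. The edge times $X_e\in[0,1]$ are independent, and route $P$ takes time $Y_P=\sum_{e\in P}X_e$. A *model* $M$ assigns a law $M_e$ to each edge. Write $M_P$ for the law of $Y_P$ and $F_P$ for its distribution function.

A driver leaves $D\in[0,m]$ time units before the target and must arrive within $w$ of it. The cost is
$$\operatorname{cost}(P,D)=\Pr(|Y_P-D|>w).\tag{1}$$
For a signed measure $\nu$, let $\|\nu\|_K=\sup_x|\nu((-\infty,x])|$. Knowing $M_P$ to within $\varepsilon$ in this norm determines (1), and the probability of meeting any deadline, to within $2\varepsilon$.

**The known-model case:** The benchmark is $\operatorname{opt}=\min_{P,D}\operatorname{cost}(P,D)$. The quadratic objective of [12] becomes a sum over edges once $D$ is optimized. Objective (1) does not, and it depends on the entire law of each edge.

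**The online learning problem:** The model is unknown. In round $t$ the learner chooses $(P_t,D_t)$ and observes only a fresh sample of $Y_{P_t}$. We study the number of trips needed to reach accuracy $\varepsilon$, and the regret
$$\operatorname{Reg}(T)=\mathbb E\sum_{t=1}^T\operatorname{cost}(P_t,D_t)-T\operatorname{opt}.$$

**Contributions:** We prove three results for acyclic networks.

(i) After $m^{O(1/\varepsilon^2)}$ trips, the laws of *all* routes are known to within $\varepsilon$ in $\|\cdot\|_K$ (Theorem 3.8). There is no assumption of smoothness or discreteness, and no dependence on a deadline or a clock resolution.

(ii) Finding a single $\varepsilon$-optimal decision can require $m^{\Omega(1/\varepsilon^2)}$ trips. The minimax regret is $\Theta(T\sqrt{\log m/\log T})$ for $m\le T\le2^{\sqrt m}$ (Theorem 3.10).

(iii) For fixed $\varepsilon$, a near-optimal decision at clock resolution $1/N$ can be found in time polynomial in $m$ and $N$ (Theorem 3.13). The constraint on expected travel time in [12] can be included. This algorithm has a much larger exponent than (i), which bounds only the number of trips.

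The main difficulty is that deconvolution is unstable: one edge whose characteristic function nearly vanishes can hide all the others. At the time scale relevant to a route, however, only $O(1/\varepsilon^2)$ of its edges can do this. We compare each route with tested routes that contain exactly the same such edges, so their characteristic functions are never inverted.

Section 4 treats networks with cycles and other penalties. It shows that the penalty of [12] is exceptional. If squared earliness and squared lateness have unequal weights, a $(1+\varepsilon)$-approximation with inverse polynomial additive error takes $m^{\Theta(\varepsilon^{-2/3})}$ trips.

## 2. Related work

With observations on each edge, guarantees are known for the quadratic penalty [12], for mean plus standard deviation [11], and for general monotone rewards [4]. In that setting (1) is statistically easy. Errors in $\|\cdot\|_K$ at most add under convolution, so $\operatorname{poly}(m)/\varepsilon^2$ trips suffice.

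With end-to-end observations, barycentric spanners handle objectives that are additive over edges [2,15]. Zhou, Lai and Chow [19] study on-time arrival experimentally and treat each candidate route as a separate arm. Agarwal et al. [1] allow nonlinear aggregate rewards when the arms are ordered by stochastic dominance. Network tomography provides identifiability theorems and Fourier estimators for mixture models [3]. For (1) with arbitrary laws, we know no earlier bound that improves on trying all routes, of which there can be exponentially many.

The closest lower bound is that of Chen, Han and Wang [5]. They show that an adversary can force exhaustive search for non-polynomial rewards, by hiding one subset that reveals nothing until it is chosen exactly. We use the same plan. Their construction has dependent coordinates and binary feedback, whereas ours has independent edges and reveals the exact total. By Theorem 3.8, independence rules out exhaustive search at any fixed accuracy.

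For known laws, Nikolova, Brand and Karger [17] study the joint choice of route and departure time. Li and Deshpande [13] and Li and Yuan [14] give approximation schemes with relaxed deadlines. We borrow the separation of heavy and light summands, and dynamic programming over additive signatures, from [6,13,14]. Our counting argument is in the spirit of the eluder dimension [18], and Lemma 3.4 uses the linear algebra method for set systems [10].

## 3. Algorithms and analysis

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\varepsilon,\kappa,\beta\in(0,1/2]$. Except in Section 4.1, we make the following assumption.

**Assumption 1.** The graph $G$ is acyclic.

A *splice* of two routes follows the first up to a common node and the second afterwards. By Assumption 1, it is a route. Every route is a splice of itself with itself.

### 3.1. Algorithm

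The concentration function of a law $\mu$ is $Q(\mu,\tau)=\max_x\mu([x,x+\tau])$. It is right-continuous in $\tau$, does not increase under convolution with a law, and satisfies $Q(\mu,j\tau)\le jQ(\mu,\tau)$ for positive integers $j$.

Write $\hat\nu(\omega)=\int e^{i\omega x}d\nu(x)$ and $I_\tau=[-1/\tau,1/\tau]$. The size of $\nu$ at resolution $\tau$ is
$$\|\nu\|_\tau=\sup\{\|\nu*k\|_K:\ \|k\|_{L^1}\le1,\ \hat k=0\text{ outside }I_\tau\}.$$

**Definition 3.1.** Fix $\kappa,\eta>0$. A law $\nu$ *tracks* $\mu$ if $\|\mu-\nu\|_\tau\le\eta$ for every $\tau>0$ with $Q(\mu,\tau)\ge\kappa$. Two laws are *compatible* if they track a common law on $[0,m]$.

**Algorithm 1.** For a large constant $C_1$, set
$$\delta=\eta e^{-C_1/\kappa^2}/m,\qquad s=\lceil(m+\log(2/\beta))/\delta^2\rceil.$$
Start with an empty list of routes and repeat the following steps.

1. Drive each untested splice of two listed routes $s$ times, and record its empirical law.
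2. Let $\mathcal M$ be the set of models that are within $\delta$, in $\|\cdot\|_K$, of the empirical law on every tested route.
3. If $M'_P$ and $M''_P$ are incompatible for some $P\in\mathcal R$ and $M',M''\in\mathcal M$, append $P$ to the list. Otherwise output any $\widetilde M\in\mathcal M$.

If $\mathcal M$ is empty or the list exceeds $m^{C_1/\kappa^2}$ routes, stop with an arbitrary output.

### 3.2. Notation and tools

For independent $X,X'$ with law $\mu$, put
$$v_\tau(\mu)=\mathbb E\min\{1,(X-X')^2/\tau^2\}.$$
We use two inequalities of Esseen [8]. For an absolute constant $C_0\ge1$, all laws and all $\tau>0$,
$$Q(M_P,\tau)^2\sum_{e\in P}v_\tau(M_e)\le C_0,\qquad Q(\mu,\tau)\le C_0\tau\int_{I_\tau}|\hat\mu|.\tag{2}$$

Let $h$ be the probability density proportional to $\prod_{j\ge1}\operatorname{sinc}^2(x/(8j^2))$, where $\operatorname{sinc}x=\sin x/x$. It is even, and $\hat h$ is supported in $[-1/2,1/2]$. Every factor with $j\le\sqrt{|x|}/4$ is at most $1/4$, so $h(x)\le Ce^{-c\sqrt{|x|}}$. Hence $\hat h$ is smooth and $h$ is a Schwartz function. Put $\bar h(x)=1/(1+x^2)$. For any kernel $k$, write $k_\tau(x)=k(x/\tau)/\tau$.

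**Lemma 3.2.** *There is $c_1\in(0,1/2]$ such that, for laws $\mu,\nu$ and $b=\|(\mu-\nu)*h_\tau\|_K$,*
$$Q(\nu,\tau)\ge c_1Q(\mu,\tau)-2b,\qquad \|\mu-\nu\|_K\le C(Q(\mu,\tau)+b).$$

**Proof.** We have $Q(\mu*h_\tau,2\tau)\ge Q(\mu,\tau)\int_0^1h$ and $Q(\nu,\tau)\ge Q(\nu*h_\tau,\tau)$. These give the first claim with $c_1=\frac12\int_0^1h$. Next,
$$\|\mu-\mu*h_\tau\|_K\le Q(\mu,\tau)\int(1+|y|)h(y)\,dy,$$
and likewise for $\nu$. Bound $Q(\nu,\tau)$ by the first claim with the laws exchanged. □

Let $\mathcal A_\tau$ be the Banach algebra of restrictions to $I_\tau$ of Fourier transforms of finite complex measures. The norm of an element is the infimum of the total variations of the measures representing it, and it dominates the supremum norm. Since $\|\nu*\lambda\|_K\le\|\nu\|_K\|\lambda\|_{TV}$, multiplying $\hat\nu$ by $f\in\mathcal A_\tau$ increases $\|\nu*k\|_K$ by a factor of at most $\|f\|$ whenever $\hat k$ vanishes outside $I_\tau$.

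**Lemma 3.3.** *There is $v_0\in(0,1/4]$ with the following property. Let $\mu$ be a law on $[0,m]$ with $v=v_\tau(\mu)\le v_0$. For some $a\in[0,m]$, the law $\mu^\circ$ of $X-a$ satisfies*
$$\|\widehat{\mu^\circ}-1\|_{\mathcal A_\tau}\le Cv\le\tfrac12,\qquad \mu^\circ*h_\tau-h_\tau\ge-Cv\,\bar h_\tau.$$
*In particular, $\|1/\hat\mu\|_{\mathcal A_\tau}\le e^{Cv}$.*

**Proof.** Rescale so that $\tau=1$. By Fubini's theorem, some $x_0$ has $\mathbb E\min\{1,(X-x_0)^2\}\le v$. Let $\mathcal E=\{|X-x_0|\le1\}$, $a=\mathbb E[X\mid\mathcal E]$ and $W=X-a$. Then $\Pr(\mathcal E^c)\le v$, $\mathbb E[W;\mathcal E]=0$, $\mathbb E[W^2;\mathcal E]\le v$, and $|W|\le2$ on $\mathcal E$.

The function $i\omega$ belongs to $\mathcal A_1$, because it has a smooth compactly supported extension. Therefore
$$\mathbb Ee^{i\omega W}-1=\mathbb E[e^{i\omega W}-1;\mathcal E^c]+\sum_{j\ge2}\mathbb E[W^j;\mathcal E]\frac{(i\omega)^j}{j!}$$
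has norm at most $Cv$. The Neumann series bounds the inverse, since multiplication by $e^{ia\omega}$ is an isometry. Finally, Taylor's formula and $h\ge0$ give
$$\mathbb Eh(x-W)-h(x)\ge-vh(x)-v\sup_{|y|\le2}|h''(x-y)|.\qquad\square$$

### 3.3. The number of trips

Set $\kappa'=c_1\kappa/4$, $K=2C_0/\kappa'^2$ and $d=\lceil K/v_0\rceil+1$. Give each route the vector
$$\chi(R)=(\mathbf 1\{S\subseteq R\})_{S\subseteq E,\ |S|\le d},$$
which has dimension at most $(m+1)^d$.

**Lemma 3.4.** *Suppose $\sum_R\alpha_R\chi(R)=0$, and each route in the sum meets $H\subseteq E$ in fewer than $d$ edges. Then for every $H_0\subseteq H$,*
$$\sum_{R\cap H=H_0}\alpha_R=0,\qquad\sum_{R\cap H=H_0}\alpha_R\mathbf 1_R=0.$$

**Proof.** On these routes, inclusion–exclusion gives
$$\mathbf 1\{R\cap H=H_0\}=\sum_{H_0\subseteq S\subseteq H,\ |S|<d}(-1)^{|S\setminus H_0|}\mathbf 1\{S\subseteq R\}.$$
This function and its product with any $\mathbf 1\{e\in R\}$ are linear in $\chi(R)$. □

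The next lemma extrapolates from tested routes to an untested one.

**Lemma 3.5.** *Let $M,M'$ be models and $\tau>0$. Let $\chi(P)$ lie in the span of $\{\chi(B):B\in\mathcal B\}$. Suppose that*

- *$Q(M_R,\tau)\ge\kappa'$ and $Q(M'_R,\tau)\ge\kappa'$ for all $R\in\mathcal B\cup\{P\}$;*
- *$\|M_R-M'_R\|_K\le2\delta$ for every splice $R$ of two routes in $\mathcal B$.*

*Then $\|M_P-M'_P\|_\tau\le me^{CK}\delta$.*

**Proof.** Give edge $e$ the weight $v_\tau(M_e)+v_\tau(M'_e)$. Call it *heavy* if this exceeds $v_0$, and *light* otherwise. By (2), each route in $\mathcal B\cup\{P\}$ has weight at most $K$, so it has fewer than $d$ heavy edges.

Let $e_1,\dots,e_r$ be the edges of $P$, with $e_i=(u_{i-1},u_i)$. By Lemma 3.4, some $B_i\in\mathcal B$ contains $e_i$ and has exactly the same heavy edges as $P$.

Let $P_i$ follow $P$ to $u_i$ and then follow $B_i$. For $i\ge2$, let $S_i$ follow $B_{i-1}$ to $u_{i-1}$ and then follow $B_i$. Then $P_1=B_1$, $P_r=P$, and
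$$\mathbf 1_{P_i}+\mathbf 1_{B_{i-1}}=\mathbf 1_{P_{i-1}}+\mathbf 1_{S_i}.\tag{3}$$
All these routes have weight at most $2K$. They also have the same heavy edges, because in an acyclic graph an edge cannot precede a node on one route and follow it on another.

For each such route $R$, write $\hat M_R=g\,l_R$ and $\hat M'_R=g'l'_R$, where $g,g'$ are the products over the common heavy edges. By Lemma 3.3, $l_R$, $l'_R$ and their inverses have norm at most $e^{CK}$ in $\mathcal A_\tau$.

Put $U_R=l'_R/l_R$ and $\Delta_R=\hat M_R-\hat M'_R$, so that $\Delta_R/l_R=g-g'U_R$. By (3), $U_{P_i}U_{B_{i-1}}=U_{P_{i-1}}U_{S_i}$. Hence, on $I_\tau$,
$$\frac{\Delta_{P_i}}{l_{P_i}}-\frac{\Delta_{P_{i-1}}}{l_{P_{i-1}}}=\frac{U_{P_{i-1}}}{U_{B_{i-1}}}\left(\frac{\Delta_{S_i}}{l_{S_i}}-\frac{\Delta_{B_{i-1}}}{l_{B_{i-1}}}\right).$$
Summing over $i$ expresses $\Delta_P$ as a sum of at most $2m$ terms $f\Delta_R$. In each term, $R$ is a splice of routes in $\mathcal B$ and $\|f\|_{\mathcal A_\tau}\le e^{CK}$. □

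Different routes can require very different resolutions. We next show that few resolutions suffice, whatever the laws are. Let $\sigma_\kappa(\mu)=\min\{\tau\ge0:Q(\mu,\tau)\ge\kappa\}$.

**Lemma 3.6.** *For every model $M$, one can choose numbers $\tau(P)\in[\sigma_{\kappa/4}(M_P),\sigma_\kappa(M_P)]$, for $P\in\mathcal R$, that take at most $m^{C/\kappa^2}$ distinct values.*

**Proof.** Let $[a,b]$ be the interval of $P$. If $a=0$, take $\tau(P)=0$. Otherwise $Q(M_P,4\tau)<\kappa$ for all $\tau<a$, so $b\ge4a$.

Let $Z_e$ be the difference of two independent copies of $X_e$, and let $Z_S=\sum_{e\in S}Z_e$. Some interval of length $b$ has $M_P$-mass at least $\kappa$, while every interval of length $a$ has mass at most $\kappa/2$. Thus
$$\Pr(a/2<|Z_P|\le b)\ge\kappa^2/2.$$

Let $S^*=\{e\in P:|Z_e|>a\}$. By (2), $\mathbb E|S^*|\le K_1:=16C_0/\kappa^2$. With $j=\lceil6K_1\rceil$, independence gives $\Pr(|S^*|\ge j)\le K_1^j/j!\le\kappa^2/4$.

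Suppose $a/2<|Z_P|\le b$ and $|S^*|<j$. Either some edge has $a/(4m)<|Z_e|\le a$, or $|Z_P-Z_{S^*}|\le a/4$. In both cases some set $S$ of at most $j$ edges has $a/(4m)\le|Z_S|\le2b$. Therefore
$$\sum_{S\subseteq E,\ |S|\le j}\Pr\big(a/(4m)\le|Z_S|\le2b\big)\ge\kappa^2/4.\tag{4}$$

Now take any pairwise disjoint family of these intervals $[a,b]$. Since $b\ge4a$, a point lies in at most $2+\log_4(8m)$ of the enlarged intervals $[a/(4m),2b]$. Summing (4) bounds the size of the family by $4\kappa^{-2}(2+\log_4(8m))(m+1)^j$. A finite family of closed intervals can be pierced by as many points as its largest disjoint subfamily has members. □

**Lemma 3.7.** *Let $\eta\le\kappa'$. Algorithm 1 makes at most $m^{C/\kappa^2}\eta^{-2}\log(1/\beta)$ trips. With probability at least $1-\beta$, the laws $\widetilde M_P$ and $M_P$ are compatible for every route $P$.*

**Proof.** The trip bound follows from the cap on the list, since two routes have $O(m)$ splices.

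Imagine $s$ samples drawn in advance for each of the at most $2^m$ routes. By the Dvoretzky–Kiefer–Wolfowitz inequality [16], an empirical law errs by more than $\delta$ with probability at most $2e^{-2s\delta^2}$. So with probability at least $1-\beta$ none does, and the true model $M$ always lies in $\mathcal M$. It remains to show that the cap is then never exceeded.

Suppose $P$ is appended. Let $\mathcal B$ consist of the earlier listed routes $B$ with $\tau(B)=\tau(P)$. We claim that $\chi(P)$ is outside the span of $\chi(\mathcal B)$. Given the claim, Lemma 3.6 bounds the list by $m^{C/\kappa^2}(m+1)^d$, which is below the cap for large $C_1$.

Assume the claim fails. Fix $M'\in\mathcal M$ and consider any $\tau>0$ with $Q(M_P,\tau)\ge\kappa$. Then $\tau\ge\tau(P)$, so every $B\in\mathcal B$ satisfies
$$Q(M_B,\tau)\ge\kappa/4,\qquad Q(M'_B,\tau)\ge\kappa/4-4\delta\ge\kappa'.$$
Lemmas 3.5 and 3.2 now give
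$$Q(M'_P,\tau)\ge\kappa'\ \Rightarrow\ \|M_P-M'_P\|_\tau\le\eta\ \Rightarrow\ Q(M'_P,\tau)\ge2\kappa'\ \Rightarrow\ Q(M'_P,\tau/2)\ge\kappa'.$$
These implications also hold at every scale $2^j\tau$, and the first condition holds for large $j$. Descending on $j$ gives $\|M_P-M'_P\|_\tau\le\eta$.

Thus $M'_P$ tracks $M_P$ for every $M'\in\mathcal M$, and $P$ could not have been appended. □

**Theorem 3.8.** *For every acyclic network and arbitrary independent edge laws, $m^{C/\varepsilon^2}\log(1/\beta)$ trips suffice to output a model $\widetilde M$ such that, with probability at least $1-\beta$,*
$$\max_{P\in\mathcal R}\|\widetilde M_P-M_P\|_K\le\varepsilon.$$

**Proof.** Run Algorithm 1 with $\kappa=c\varepsilon$ and $\eta=\kappa'$. Suppose $\nu$ tracks $\mu$, and let $\sigma=\sigma_\kappa(\mu)$. If $\sigma=0$, letting $\tau\to0$ gives $\|\mu-\nu\|_K\le\eta$. If $\sigma>0$, then $\kappa\le Q(\mu,\sigma)\le2\kappa$, and Lemma 3.2 gives $\|\mu-\nu\|_K\le C\kappa$. Compatible laws are therefore within $\varepsilon$ of each other, and Lemma 3.7 applies. □

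### 3.4. The lower bound and the regret

We use the classical fact that a lattice law and a continuous law can have the same characteristic function near zero [9].

**Lemma 3.9.** *There is a constant $n_0$ such that, for $n_0\le n\le\sqrt m$, some network with at most $m$ edges and some $w$ have the following property. For every policy making $T\le m^{n/3}/8$ trips, there is a model in which, with probability at least $2/3$, all its decisions and its final recommendation cost at least $\operatorname{opt}+c/\sqrt n$.*

**Proof.** Take $n$ stages in series, each with $q=\lfloor m/n\rfloor\ge m^{1/3}$ parallel edges. We first allow real travel times.

*The hidden route.* Let $\lambda_u$ put mass $h(u+j)$ at $u+j$ for each integer $j$. Poisson summation gives
$$\hat\lambda_u(\omega)=\sum_{l\in\mathbb Z}\hat h(\omega+2\pi l)e^{-2\pi ilu}.$$
So $\lambda_u$ is a probability law, and $\hat\lambda_u=\hat h$ on the support of $\hat h$.

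Give the edges of one route $P^*$ the law $\lambda_{u/n}$, and all other edges the density $h$. Every route other than $P^*$ then has exactly the density $f_n=h^{*n}$. The terms in the display have disjoint supports, so $P^*$ has mass $f_n(u+j)$ at each point $u+j$.

*Its advantage.* Let $\psi(x)=\mathbf 1\{|x|>w\}$, where $w$ is the least element of $\frac14+\mathbb Z$ above twice the standard deviation of $f_n$. Let $D$ minimize $\int\psi(x-D)f_n(x)\,dx$, and call the minimum $V_n$. Chebyshev's inequality and symmetry give $|D|\le w=O(\sqrt n)$.

The cost of $(P^*,D)$ is $\Psi(u)=\sum_j\psi(u+j-D)f_n(u+j)$. Its mean over $u\in[0,1]$ is $V_n$. Since $\Psi-\inf\Psi\ge0$,
$$V_n-\inf\Psi\ \ge\ \left|\int_0^1\Psi(u)e^{2\pi iu}du\right|=\frac1{2\pi}\left|\int\hat h(\omega)^ne^{i\omega D}\hat\psi(2\pi+\omega)\,d\omega\right|.\tag{5}$$
Here $\hat\psi$ is the distributional transform. For $|\omega|\le1/2$, it satisfies $\hat\psi(2\pi+\omega)=-2\cos(w\omega)/(2\pi+\omega)$.

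Because $|\hat h(\omega)|\le e^{-c\omega^2}$, replacing the denominator by $2\pi$ changes (5) by $O(1/n)$. The right side is therefore
$$\frac{f_n(D+w)+f_n(D-w)}{2\pi}+O(1/n).$$
By the local central limit theorem for bounded densities, this is at least $c/\sqrt n$ for large $n$. Fix $u$ achieving half of this advantage.

*Bounded times.* Clip each edge time to $[-L,L]$, where $L=C(n\log m)^2$. Each time is changed with probability at most $m^{-10n}$, so the advantage remains of order $1/\sqrt n$. Then map $[-L,L]$ affinely onto $[0,1]$, and transform $w$ and $D$ accordingly.

*The search.* Run the policy with every edge of unclipped density $h$, extending it arbitrarily to out-of-range observations. Some route $P^*$ is driven or recommended with probability at most $(T+1)/q^n$. Plant that route. Without clipping, the observations have the same law as before until $P^*$ is driven. So in the clipped model, $P^*$ is driven or recommended with probability at most $(T+1)/q^n+Tnm^{-10n}\le1/3$. □

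**Theorem 3.10.** *Consider the worst case over acyclic networks with at most $m$ edges, windows and models. There are constants $\varepsilon_0>0$ and $m_0$ such that:*

*(a) For $m^{-1/4}\le\varepsilon\le\varepsilon_0$, the number of trips needed to find a decision of cost at most $\operatorname{opt}+\varepsilon$ with probability $2/3$ is $m^{\Theta(1/\varepsilon^2)}$.*

*(b) For $m\ge m_0$ and $m\le T\le2^{\sqrt m}$, the minimax regret is $\Theta(T\sqrt{\log m/\log T})$.*

**Proof.** For (a), use Theorem 3.8 and Lemma 3.9 with $n=\lfloor c/\varepsilon^2\rfloor$.

For the lower bound in (b), take $n=\max\{n_0,\lceil3\log(8T)/\log m\rceil\}$. For the upper bound, let $\varepsilon=C\sqrt{\log m/\log T}$. The claim is trivial if $\varepsilon>1/2$. Otherwise, Theorem 3.8 with $\beta=1/T$ uses at most $\sqrt T\log T$ trips. Playing the best decision for $\widetilde M$ afterwards gives regret at most $\sqrt T\log T+4\varepsilon T+1=O(\varepsilon T)$. □

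### 3.5. Polynomial running time

Step 3 of Algorithm 1 searches over models. We now avoid that search, at clock resolution $1/N$ for a given $N\ge1$. The algorithm guesses a few edges and nodes of a target route, and learns the connections between them at successively finer scales.

With suitable constants, chosen in this order, set
$$\kappa=c\varepsilon,\quad\rho=\frac{\kappa}{3C_0},\quad\xi=e^{-C/\kappa^5},\quad\xi'=c\rho^2\xi,\quad J=\Big\lceil\frac{2C_0}{\kappa^2\xi'}\Big\rceil+1,$$
where the constant in $\xi'$ depends only on (8) below. Note that $J\xi=O(\kappa^{-4})$, however small $\xi$ is. The *scales* are the numbers $2^j\kappa/N$, $j\ge0$, up to the first one above $m/\sqrt\xi$.

Here "polynomial" means polynomial in $mN$ for fixed $\varepsilon$. A quantity is *known* if we can compute it to any inverse polynomial accuracy. As in Lemma 3.7, polynomially many trips per route, times $\log(1/\beta)$, make all empirical laws $\delta$-accurate for any inverse polynomial $\delta$. We work on this event. The mean of a driven route is then accurate to $m\delta$, and its characteristic function to $m|\omega|\delta$. The suprema and integrals computed below involve functions with polynomial Lipschitz constants, and are evaluated on grids.

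For a path segment $A$, write $\varphi_A=\hat M_A$, $\ell_A=-\log|\varphi_A|$ and $v_\tau(A)=v_\tau(M_A)$. If $Z$ is the symmetrized travel time of $A$, then $1-|\varphi_A|^2=\mathbb E(1-\cos\omega Z)$. Hence
$$\ell_A\le2v_\tau(A)\quad\text{on }I_\tau,\text{ if }v_\tau(A)\le1/4.\tag{6}$$

Conversely, let $\Omega\subseteq I_\tau$ have measure at least $\rho/\tau$. For real $z\neq0$, the set of $\omega\in I_\tau$ with $1-\cos\omega z\le t^2\min\{1,z^2/\tau^2\}$ has measure at most $Ct/\tau$. Taking $t=c\rho$ gives
$$\operatorname{avg}_\Omega(1-\cos\omega z)\ge c\rho^2\min\{1,z^2/\tau^2\}.\tag{7}$$
Taking the expectation at $z=Z$ then gives
$$v_\tau(A)\le C\rho^{-2}\operatorname{avg}_\Omega\ell_A.\tag{8}$$
For $\Omega=I_\tau$, this holds with $\rho$ replaced by 1. We choose $\xi'$ so that $\operatorname{avg}_\Omega\ell_A\le3\xi'$ implies $v_\tau(A)\le\xi$.

A *skeleton* is a chain of at most $J$ pieces from the origin to the destination. Each piece is either a specified edge or a *gap*, of which only the endpoints are specified. There are polynomially many skeletons.

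**Algorithm 2.** Process every skeleton as follows. For each gap and node $z$, store an arbitrary segment $R_z$ that crosses the gap through $z$, if one exists. Then visit the scales $\tau$ in decreasing order.

1. *Base route.* Fill each gap with the segment $\Gamma$ stored for its last node, and drive the resulting route $B$. For a sufficiently small inverse polynomial $\eta_0\le\rho e^{-J}/3$, compute a union $\Omega$ of grid intervals such that, within $I_\tau$,
$$\{|\varphi_B|\ge3\eta_0\}\subseteq\Omega\subseteq\{|\varphi_B|\ge\eta_0\}.$$

2. *Tests.* In each gap and for each edge $e=(y,z)$ with $R_y,R_z$ defined, let $R_e$ follow $R_y$ to $y$, then $e$, then $R_z$. For each $A$ among the $R_z$ and $R_e$, drive $B$ with $\Gamma$ replaced by $A$. This makes $r_A=\varphi_A/\varphi_\Gamma$ known on $\Omega$. Compute
$$\min_{|a|\le m}\sup_{\omega\in\Omega}|e^{-ia\omega}r_A(\omega)-1|$$
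to within $\sqrt\xi/2$, and *accept* $A$ if the result is at most $\sqrt\xi$. In that case put $L_A=ia\omega+\operatorname{Log}(e^{-ia\omega}r_A)$ on $\Omega$, using the $a$ found and the principal logarithm.

3. *Edge terms.* Call $e=(y,z)$ *usable* if $R_e$ and $R_z$ are accepted. For a segment $A$ of usable edges across the gap, put
$$L_A=\sum_{e=(y,z)\in A}(L_{R_e}-L_{R_z}).\tag{9}$$

4. *Selection.* Compute for each gap the family of Lemma 3.12. Output every route obtained by filling the gaps from these families.

5. *Update.* Where possible, replace $R_z$ by a usable segment through $z$ that minimizes $-\operatorname{avg}_\Omega\operatorname{Re}L_A$ to within $\xi'$. By (9), this is an acyclic shortest path problem.

Abandon the skeleton if $|\Omega|<\rho/\tau$ or if some gap has no usable segment.

For the analysis, fix a target route $P$. Let $\tau^*$ be the smallest scale with $Q(M_P,\tau^*)\ge\kappa$. Cut $P$ greedily into pieces, each of which is a single edge or has $\sum_ev_{\tau^*}(M_e)\le\xi'$. By (2), there are at most $J$ pieces. Consider the skeleton whose gaps are the pieces of the second kind, and let $A^*$ denote the part of $P$ in a given gap. By (6), $\ell_{A^*}\le2\xi'$ on $I_{\tau^*}$.

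**Lemma 3.11.** *For this skeleton and every scale $\tau\ge\tau^*$, the following hold.*

*(a) On entering the scale, $v_\tau(R_z)\le4\xi$ for every node $z$ of $A^*$.*

*(b) $|\Omega|\ge\rho/\tau$, and $A^*$ is usable.*

*(c) For accepted or usable $A$, the function $L_A$ is the restriction to $\Omega$ of the continuous logarithm of $\varphi_A/\varphi_\Gamma$ on $I_\tau$ that vanishes at zero.*

**Proof.** Part (a) holds at the largest scale, since $v_\tau\le m^2/\tau^2$. Assume it at scale $\tau$.

The routes $B$ and $P$ share the specified edges, and $\ell_\Gamma\le8\xi\le1$ in each gap. So $|\varphi_B|\ge e^{-J}|\varphi_P|$ on $I_\tau$. By (2), $|\varphi_P|\ge\rho$ on a subset of $I_\tau$ of measure at least $\rho/\tau$. That subset lies in $\Omega$.

For $e=(y,z)\in A^*$, we have $\ell_{R_e}\le\ell_{R_y}+\ell_{A^*}+\ell_{R_z}\le C\xi$ on $I_\tau$. Thus $v_\tau(R_e)\le C\xi$ by (8). By Lemma 3.3, the test values of $R_e$ and $R_z$ are $O(\xi)$, so both are accepted. This proves (b).

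If $A$ is accepted, then $\ell_A\le C\sqrt\xi$ on $\Omega$, so $v_\tau(A)\le C\sqrt\xi/\rho^2$. By Lemma 3.3, the continuous logarithm exists and equals $ia'\omega+O(\sqrt\xi/\rho^2)$ for some $a'$. The test then gives $|e^{i(a-a')\omega}-1|\le C\sqrt\xi/\rho^2$ on $\Omega$. By (7), $|a-a'|\le C\tau\sqrt\xi/\rho^3$. So the continuous logarithm is within 1 of $ia\omega$, and Step 2 chooses the correct branch.

Subsegments of accepted segments have nonvanishing characteristic functions on $I_\tau$. In each term of (9), the parts after $z$ cancel, and the parts before $y$ and $z$ telescope along $A$. The sum is $\log\varphi_A-\log\varphi_\Gamma$, which proves (c).

Finally, for $z$ on $A^*$, the updated segment has $\operatorname{avg}_\Omega\ell_{R_z}\le3\xi'$. Hence $v_{\tau/2}(R_z)\le4v_\tau(R_z)\le4\xi$, which is (a) at the next scale. □

From now on, $L_A$ denotes the continuous logarithm on all of $I_\tau$.

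**Lemma 3.12.** *In polynomial time one can compute a family of segments for each gap, with the following property for the above skeleton at $\tau=\tau^*$. Some member $A'$ has mean within $1/(JN)$ of that of $A^*$, and $\Lambda=L_{A'}-L_{A^*}$ satisfies $\|\Lambda\|_{\mathcal A_\tau}\le C\xi/\rho$. Moreover, the measure $\nu$ with $\hat\nu=\varphi_B\Lambda\widehat{h_\tau}$ satisfies $\|\nu\|_K\le C\xi^2$.*

**Proof.** For usable $A$, define
$$s_A(x)=\frac i{2\pi}\int_{I_\tau}\varphi_B(\omega)L_A(\omega)\hat h(\tau\omega)e^{-i\omega x}\frac{d\omega}\omega.$$
By Fourier inversion, $s_{A'}-s_{A^*}$ is the distribution function of $\nu$.

Accepted segments have $|L_A(\omega)|\le Cm|\omega|$, so usable ones have $|L_A(\omega)|\le Cm^2|\omega|$. Restricting the integral to $\Omega\cap\{|\omega|\ge\eta_0\}$ therefore changes it by at most $Cm^2\eta_0(1+1/\tau)$. We choose $\eta_0$ to make this at most $\xi^2/10$. By (9), the restricted integral is a sum of known edge terms.

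*The family.* Choose $\omega_0\in\Omega$ with $|\omega_0|\ge\rho/(3\tau)$. Let $r=\lceil C/(\rho\xi)\rceil$. Take a grid of spacing $c\xi^2\tau$ on $|x|\le2m+C\tau/\xi^2$. For each $r$-tuple of grid points, consider these coordinates of a usable segment $A$:

- $\operatorname{avg}_\Omega\operatorname{Re}L_A$, with tolerance $\xi'$;
- $\operatorname{Im}L_A(\omega_0)$, with tolerance $\xi$;
- $\mathbb EY_A-\mathbb EY_\Gamma$, with tolerance $1/(JN)$;
- $s_A(x_1),\dots,s_A(x_r)$, with tolerance $\xi^2$.

Each is computed as a sum of known, polynomially bounded edge terms. For the mean, use the same telescoping as in (9). Round each term to a multiple of its tolerance divided by $10m$. Dynamic programming finds one segment for every attainable vector of rounded sums. The number of coordinates depends only on $\varepsilon$, so this takes polynomial time. For each tuple, the family contains a segment $A'$ that matches $A^*$ within all tolerances.

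*The norm of $\Lambda$.* The first coordinate and (8) give $v_\tau(A'),v_\tau(A^*)\le\xi$. By Lemma 3.3 and the logarithmic series,
$$\Lambda=ib\omega+(\widehat{M^\circ_{A'}}-1)-(\widehat{M^\circ_{A^*}}-1)+O(\xi^2)\quad\text{in }\mathcal A_\tau$$
for some real $b$. The second coordinate gives $|b|\le C\xi\tau/\rho$. Hence $\|\Lambda\|_{\mathcal A_\tau}\le C\xi/\rho$.

*The norm of $\nu$.* Dropping the $O(\xi^2)$ term changes $\nu$ by $O(\xi^2)$ in total variation and leaves a measure $\nu_1$ of total mass zero. By the one-sided bound in Lemma 3.3, $\nu_1\ge-\nu_0$, where
$$\nu_0=M_B*\Big(C\xi\rho^{-1}\bar h_\tau+|M^\circ_{A^*}*h_\tau-h_\tau|\Big).$$
The positive measure $\nu_0$ depends on neither $A'$ nor the tuple. It has mass at most $C\xi/\rho$, density at most $C/\tau$, and mass at most $\xi^2$ beyond the grid. So some tuple $x_1\le\dots\le x_r$ cuts the line into intervals of $\nu_0$-mass at most $\xi^2$.

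Take the $A'$ belonging to this tuple. The distribution function $F$ of $\nu_1$ is $O(\xi^2)$ at each $x_i$ and vanishes at $x_0=-\infty$ and $x_{r+1}=+\infty$. For $x_i\le x\le x_{i+1}$,
$$F(x_i)-\xi^2\le F(x)\le F(x_{i+1})+\xi^2.$$
Thus $\|\nu\|_K\le C\xi^2$. □

**Theorem 3.13.** *For every $\varepsilon$ there is $f(\varepsilon)$ such that Algorithm 2 uses $(mN)^{f(\varepsilon)}\log(1/\beta)$ trips and arithmetic operations. With probability at least $1-\beta$, for every route $P$ it outputs a route $P'$ with $|\mathbb EY_P-\mathbb EY_{P'}|\le1/N$ and*
$$F_P(x-1/N)-\varepsilon\le F_{P'}(x)\le F_P(x+1/N)+\varepsilon\qquad\text{for all }x.\tag{10}$$

**Proof.** There are polynomially many skeletons and scales, and each step takes polynomial time. Fill the gaps of $P$ with the segments of Lemma 3.12 to obtain $P'$. The bound on the means follows at once.

Index the gaps by $j$, and let $\Phi(z)=(e^z-1)/z$. On $I_{\tau^*}$,
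$$\varphi_{P'}-\varphi_P=\Big(\prod_j\frac{\varphi_{A_j^*}}{\varphi_{\Gamma_j}}\Big)\,\Phi\Big(\sum_j\Lambda_j\Big)\sum_j\varphi_B\Lambda_j.$$
The first two factors have norm at most $e^{CJ\xi/\rho}$. Since $J\xi/\rho=O(\kappa^{-5})$, the choice of $\xi$ gives
$$\|(M_{P'}-M_P)*h_{\tau^*}\|_K\le Ce^{CJ\xi/\rho}J\xi^2\le\kappa.$$

If $\tau^*>\kappa/N$, minimality gives $Q(M_P,\tau^*)\le2\kappa$, and Lemma 3.2 gives $\|M_{P'}-M_P\|_K\le C\kappa$. If $\tau^*=\kappa/N$, then $h_{\tau^*}$ has mass at most $C\kappa$ outside $[-1/(2N),1/(2N)]$. Either case yields (10). □

To choose a decision, sample every output route and take the best one for the window $w+1/N$. Its probability of missing that window is at most $\operatorname{opt}+O(\varepsilon)$. If all edge times are multiples of a unit larger than $2/N$, then (10) gives $\|M_P-M_{P'}\|_K\le\varepsilon$, and no widening is needed.

Because means are preserved, one can also compete with the best route satisfying the constraint $\mathbb EY_P\le\theta\min_R\mathbb EY_R$ of [12], while exceeding it by only $O(\theta/N)$.

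## 4. Discussion

### 4.1. Networks with cycles

A splice of simple paths need not be simple. We can dispense with splices at a polylogarithmic price in the resolution.

**Theorem 4.1.** *Let $\mathcal R$ be any family of subsets of $E$, such as the simple paths of a directed graph. Suppose every $M_P$ has density at most $N$, or all edge times are multiples of $1/N$, where $N\ge1$. Then $m^{C/\varepsilon^2}\log^4(2N)\log(1/\beta)$ trips determine every $F_P$ to within $\varepsilon$, with probability at least $1-\beta$.*

**Proof.** The second case reduces to the first. Add to every route a simulated edge that is uniform on $[0,1/N]$, and read $F_P(j/N)$ from the new distribution function at $(j+1)/N$.

Run Algorithm 1, testing only the listed routes. Suppose $t_1=(m+1)^{2d}$ listed routes share a value of $\tau(P)$. Their vectors $\chi$ have at most $(t_1+1)^{(m+1)^d}<2^{t_1}$ possible subset sums. As in [7], two equal sums give a relation with coefficients in $\{0,\pm1\}$. Let $P$ be the last route in this relation and $\mathcal B$ the others. The proof of Lemma 3.7 gives a contradiction once we replace Lemma 3.5 for this $P$ and $\mathcal B$. The density bound means that only $\tau\ge\kappa/N$ is needed.

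Use the notation of Lemma 3.5. By Lemma 3.4, the routes $B\in\mathcal B$ with the same heavy edges as $P$ satisfy $\sum\alpha_B=1$ and $\sum\alpha_B\mathbf 1_B=\mathbf 1_P$, with $\alpha_B=\pm1$. Fix $\omega\in I_\tau$, and sum over these routes to define $b=\sum|g-g'U_B|\le e^{CK}\sum|\Delta_B|$.

If $|g|\le4b$, then $|g'|\le e^{CK}b$, and $|\Delta_P|\le|g|+|g'|$. Otherwise the numbers $z_R=g'U_R/g$ satisfy $\sum|z_B-1|=b/|g|<1/4$ and $z_P=\prod z_B^{\alpha_B}$. Then $|z_P-1|\le2b/|g|$, so $|\Delta_P|\le2b$. In both cases,
$$|\Delta_P(\omega)|\le e^{CK}\sum_B|\Delta_B(\omega)|.$$

For $\nu=M_B-M'_B$, we have $|\hat\nu(\omega)|\le2m\delta|\omega|$. For every $W>0$, integration by parts also gives
$$\int|\hat\nu|^2e^{-\omega^2/(2W^2)}d\omega=\sqrt{2\pi}\,W\iint e^{-W^2(x-y)^2/2}d\nu(x)\,d\nu(y)\le CW\delta.$$
So the range $|\omega|\le1/m$ and each dyadic range above it contribute at most $C\sqrt\delta$ to $\int|\hat\nu(\omega)/\omega|\,d\omega$. Fourier inversion yields
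$$\|M_P-M'_P\|_\tau\le t_1e^{CK}\sqrt\delta\,\log(mN/\kappa).$$
Choose $\delta$ to make this equal to $\eta=\kappa'$, and finish as in Theorem 3.8. □

### 4.2. Earliness and lateness penalties

Now let $\operatorname{cost}(P,D)=\mathbb E\psi(Y_P-D)$, where
$$\psi(x)=\gamma_-(x^-)^p+\gamma_+(x^+)^p,\qquad p,\gamma_-,\gamma_+>0.$$
Constants may depend on $\psi$. The case $p=2$, $\gamma_-=\gamma_+$ is that of [12]. There the cost depends only on the mean and variance, which are additive, so a barycentric spanner [2] learns it with a fixed exponent of $m$. This fails for every non-polynomial $\psi$ of the above form.

**Theorem 4.2.** *For $\zeta\in(0,1)$, a decision of cost at most $(1+\varepsilon)\operatorname{opt}+\zeta$ can be found with probability $1-\beta$ in*
$$m^{C\varepsilon^{-2/(p+1)}}\zeta^{-2}\log(1/\beta)$$
*trips. Unless $p$ is an even integer and $\gamma_-=\gamma_+$, at least $m^{c\varepsilon^{-2/(p+1)}}$ trips are necessary in the worst case, for $\beta=1/3$, $\zeta=m^{-C}$ and $m^{-(p+1)/4}\le\varepsilon\le\varepsilon_0$.*

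**Proof.** *Upper bound.* Multiply $\psi$ by a smooth cutoff at scale $m$ that equals 1 on $[-m,m]$. The result $\tilde\psi$ has variation $O(m^p)$, and $|\tilde\psi^{(j)}(x)|\le C_j|x|^{p-j}$ for $x\ne0$.

Let $k$ be an even Schwartz function with $\hat k=1$ near zero and $\hat k=0$ outside $[-1,1]$. Its moments of positive order vanish. Fix an integer $j\ge p+2$. The Taylor polynomial of degree $j-1$ at $x\neq0$ approximates $\tilde\psi(x-y)$ to within $C|x|^{p-j}|y|^j$. This follows from Taylor's theorem for $|y|\le|x|/2$, and from bounding each term otherwise. Use this estimate for $|x|>\sigma$, and the bound $|\tilde\psi(y)|\le C|y|^p$ for $|x|\le\sigma$, to obtain
$$|\tilde\psi*k_\sigma-\tilde\psi|(x)\le C\sigma^p(1+|x|/\sigma)^{-2}.$$

Let $\nu$ track $\mu$, with $\eta\le\kappa'$ and $\sigma=\sigma_\kappa(\mu)>0$. By Lemma 3.2, both laws have concentration $O(\kappa)$ at scale $\sigma$. Therefore
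$$\Big|\int\psi(x-D)\,d(\mu-\nu)\Big|\le C\sigma^p\kappa+Cm^p\eta.$$
This also holds for $\sigma=0$, since then $\|\mu-\nu\|_K\le\eta$.

For small $\kappa$, every interval of length $c\sigma/\kappa$ has $\mu$-mass at most $1/2$ when $\sigma>0$. So $\int\psi(x-D)\,d\mu\ge c(\sigma/\kappa)^p$, and the first error term is at most a $C\kappa^{p+1}$ fraction of the cost. Apply Lemma 3.7 with $\kappa=c\varepsilon^{1/(p+1)}$ and $\eta=\min\{\kappa',c\zeta m^{-p}\}$, and optimize under $\widetilde M$.

*Lower bound.* Repeat the proof of Lemma 3.9 with this $\psi$. Now $V_n=O(n^{p/2})$, and symmetry of $f_n$ gives $D=O(\sqrt n)$. For $\omega>0$,
$$\hat\psi(\omega)=\Gamma(p+1)\,\omega^{-p-1}\big(\gamma_+e^{i\pi(p+1)/2}+\gamma_-e^{-i\pi(p+1)/2}\big),$$
which vanishes only in the excluded case. The right side of (5) is thus $|\hat\psi(2\pi)|f_n(D)+O(1/n)\ge c/\sqrt n$.

By Cauchy–Schwarz, clipping changes each admissible cost by at most $C(mL)^p\sqrt n\,m^{-5n}$, which is negligible for large $n$. So every route other than $P^*$ exceeds the optimum by a factor of at least $1+cn^{-(p+1)/2}$. After rescaling, it also exceeds it by at least $cn^{-1/2}(2L)^{-p}\ge m^{-C}$. Take $n=\lfloor c\varepsilon^{-2/(p+1)}\rfloor$, and take $\zeta$ below half of this last gap. □

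We do not know whether a single algorithm can attain both the optimal number of trips and a running time of $m^{O(1/\varepsilon^2)}$.
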